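# Carrier Tones in Congested Ultra-Dense IoT Systems: The Exact Exponent of the Tradeoff Between Sensing Energy and Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ultra-dense Internet of Things (IoT) system is studied in which devices with Poisson status arrivals share many channels, transmission times are exponential, and every carrier-sensing operation (probe) costs energy. When the budget pays for $b$ probes per channel per mean transmission time, the mean-field equilibrium of Zhou and Saad leaves a fraction of about $1/b$ of the channel time unused. This paper determines how much better a distributed policy can do for large $b$. It is assumed that the system is congested, that sensing is instantaneous, that the devices share a clock, and that transmission needs at most half of the budget. If a device may also hold a channel without sending data, that is, emit a tone, then the smallest unused fraction in the large population limit is $\Theta(\beta^{-b})$, where $\beta=1.7548\ldots$ is the real root of $\beta(\beta-1)^2=1$. The average age of information (AoI) and the average peak AoI exceed their centralized optima by the same order, with or without preemption in service. The lower bound holds for every distributed policy and every population size. It is matched by an explicit cooperative policy. Without tones, all three gaps are at least of order $1/b$.

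**Index Terms.** Internet of things, age of information, carrier sensing, lower bounds, protocol information.

## 1 Introduction

Monitoring applications need fresh status information from many energy-limited devices, and the age of information (AoI) [2] is the standard measure of that freshness. In an ultra-dense IoT system, a channel must pass to another device almost every time a transmission ends. However, only the device that was transmitting observes that moment. Every other device must spend energy to learn of it.

Zhou and Saad [1] studied this system under carrier sense multiple access (CSMA), with each device choosing a backoff rate under an energy constraint. At their mean-field equilibrium (MFE), a device makes about $1/\varepsilon$ attempts per update when a fraction $\varepsilon$ of the channels is idle. We ask how far this relation, and the resulting AoI, can be improved by arbitrary distributed policies that use the same busy/idle observations.

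### 1.1 Existing Works

The closest works fall into two groups. The first analyzes particular families of CSMA policies in large systems. The model of [1] is extended to noisy channels in [3]. Mean-field games with costly probing are studied for throughput in [4] and for age in [5], and a mean-field approximation for single-channel age-threshold CSMA is developed in [6]. These works evaluate or optimize a given access mechanism.

The second group studies the cost of finding idle servers. Van der Boor, Borst, and van Leeuwaarden [7] prove a universal throughput bound for a dispatcher that probes its servers. With one job per server and $\nu$ probes per server per service time, their bound leaves an idle fraction of about $1/(2\nu)$. In Join-Idle-Queue [8], an idle server instead reports its identity in a message.

Neither group settles our question. The bound in [7] excludes signaling by the party that sees a completion. In [8], a whole address counts as one message, whereas a carrier-sensing device pays for every bit it reads and for every tone it starts.

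We use several established ideas. Signaling by carrier tones appears in [9] and in the beeping model [10]. Bounding protocol overhead by a rate–distortion argument is due to Gallager [11]. Coding with unequal symbol costs goes back to Shannon [12], and our code uses the tree construction of Tunstall and Varn [13], [14]. Threshold rules for a single source are studied in [15]–[17].

### 1.2 Contributions

The main contribution is the order of the optimal tradeoff between sensing energy and AoI for the devices of [1] when tones are allowed. The results below hold for large budgets $b$, under assumptions (A1) and (A2) of Section 2.

- Every distributed policy leaves more than a fraction $\beta^{-b}/4$ of the channel time without data. The policy may use identities, shared randomness, unlimited memory, and arbitrary tone signaling.
- An explicit handover policy attains $O(\beta^{-b})$ in sufficiently large systems. This is an exponential improvement over the order $1/b$ in [1] and [7]. An adaptation of the bound in [7] shows that the improvement is impossible without tones.
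- For all four AoI metrics of [1], the optimal distance to the centralized optimum in the large population limit is $\Theta(\beta^{-b})$. We give the centralized optima explicitly.

The handover policy needs an accurate common clock, and we do not claim that it is an equilibrium. Its constants are not optimized, so we make no claim for small budgets.

Section 2 describes the model, and Section 3 relates the AoI to unused channel time. Section 4 presents the lower bound and the policy. Section 5 combines them and compares the result with the MFE, and Section 6 concludes.

## 2 System Model

There are $N$ devices and $M$ channels, and $\gamma=N/M$ is fixed. Status packets reach the devices as independent Poisson processes of rate $\lambda$. Service times are independent and exponential. We take their mean as the time unit, so $\mu=1$ in the notation of [1]. As in [1], a device has three states.

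- In state (I) it has no packet. An arrival moves it to (W).
- In state (W) it stores one packet, which a new arrival replaces.
- In state (S) it transmits until the service time ends. It then delivers its packet and returns to (I). An arrival during service replaces the packet under the scheme with preemption (WP) and is discarded under the scheme without preemption (WOP).

Initially all devices are in (I), all channels are free, and all ages are zero.

A device may *probe* any channel at any time and learns instantly whether some device holds it. If the channel is free, the device may *seize* it at that instant. Every seizure requires a probe, and a device holds at most one channel. It can move from (W) to (S) only on a channel that it holds, and it may release the channel whenever it is not in (S). Holding a channel outside (S) is called sending a *tone*. A probe cannot distinguish a tone from data.

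Under a *distributed policy*, the actions of a device are nonanticipative functions of its index, a common clock, a shared random seed, and its own arrivals, completions, and probe outcomes. The seed includes all private randomness. There are finitely many actions in bounded time, and simultaneous actions are executed in a fixed order. A policy is *tone-free* if channels are held only in (S). The chain analyzed in [1] corresponds to the tone-free policy in which waiting devices probe uniformly random channels at a fixed rate.

Let $\Delta_n(t)$ be the age of the freshest packet delivered by device $n$, and let $J_n(T)$ be its number of deliveries by time $T$. Let $\Delta^p_{n,j}$ be the age just before its $j$-th delivery. The average AoI and the average peak AoI are
$$
\bar\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_n\mathbb E\int_0^T\Delta_n(t)\,dt,\qquad
\bar\Delta^p=\limsup_{T\to\infty}\frac{\sum_n\mathbb E\big[\Delta_n(T)+\sum_{j\le J_n(T)}\Delta^p_{n,j}\big]}{\sum_n\mathbb E J_n(T)}.
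$$
The unfinished peak $\Delta_n(T)$ is counted so that a policy gains nothing by silencing a device forever.

Let $\varepsilon_T$ be the expected fraction of channel time in $[0,T]$ that carries no data, so that tones count as unused time. Let $\nu_T$ be the expected number of probes in $[0,T]$ divided by $MT$. The *idle fraction* is $\varepsilon=\limsup_T\varepsilon_T$, and the *probing rate* is $\nu=\limsup_T\nu_T$. Since services end at rate one,
$$
\sum_n\mathbb E J_n(T)=MT(1-\varepsilon_T).\tag{1}
$$

A probe costs $C_s$, and holding a channel costs $C_t$ per unit time. A policy is *feasible* if the long-run expected cost of each device per unit time is at most $\hat C$. The text of [1] describes $C_s$ as a cost per unit time. However, its best response and its MFE [1, Lemma 1 and Theorem 3] charge $C_s/(1-\theta)$ per update, where $\theta$ is the busy fraction. This is $C_s$ per probe, the convention used here.

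Define the *sensing budget*
$$
b=\frac{\gamma\hat C-C_t}{C_s}.
$$
We use two assumptions:
$$
\text{(A1)}\quad \gamma\ge\tfrac32+\tfrac1\lambda,\qquad\qquad \text{(A2)}\quad \gamma\hat C\ge 2C_t .
$$
Assumption (A1) says that the channels are congested. Assumption (A2) says that keeping all channels busy takes at most half of the energy, or equivalently that $C_t/C_s\le b$. Summing the energy constraints gives $C_s\nu_T+C_t(1-\varepsilon_T)\le\gamma\hat C+o(1)$. Hence, under (A2), every feasible policy satisfies
$$
\nu\le b(1+\varepsilon).\tag{2}
$$
Conversely, a policy that treats the devices symmetrically and has $\nu\le b$ is feasible, because at most $M$ channels are held at any time.

## 3 Analysis of the Minimum Average AoI and Average Peak AoI

We first identify the benchmark. Put $m=1+1/\lambda$. Let $\alpha=1$ under WOP and $\alpha=1+\lambda$ under WP. Under (A1), there is a unique $\tau>0$ with
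$$
m+\tau-\frac{1-e^{-\alpha\tau}}{\alpha}=\gamma ,\tag{3}
$$
since the left side increases from $m$ to infinity. Define
$$
p=\frac{\tau^2}{2}+m\tau+\frac1\lambda-\frac\gamma\alpha,\qquad
\Delta_*=\tau+m-\frac p\gamma,\qquad
\Delta_*^p=\gamma+\frac1\alpha .
$$
For a device with a private channel, the *threshold rule* starts a service at each arrival that finds the device outside (S) and the receiver's age at least $\tau$.

**Theorem 1.** *Assume (A1). Then $p>0$. With a private channel, the threshold rule spends a fraction $1/\gamma$ of the time in (S) and has average AoI $\Delta_*$ and average peak AoI $\Delta_*^p$. In the shared system, for every $N$, every nonanticipative policy, even a centralized one with no energy constraint, satisfies*
$$
\bar\Delta\ge\Delta_*+\frac p\gamma\,\varepsilon,\qquad \bar\Delta^p\ge\Delta_*^p+\gamma\,\varepsilon .\tag{4}
$$

*Proof.* See Appendix A. ∎

By Theorem 1, a lower bound on the idle fraction gives a lower bound of the same order on the gap in every AoI metric. Theorem 3 below shows that $\Delta_*$ and $\Delta_*^p$ can be approached, so they are the centralized optima as $N\to\infty$.

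## 4 A Signaling Framework for AoI Minimization

Let $\beta=1.7548\ldots$ be the real root of $\beta(\beta-1)^2=1$. Equivalently,
$$
\beta^{-1}+\beta^{-3/2}=1.\tag{5}
$$
Equation (5) has a direct interpretation. Reading a symbol costs one probe. A tone costs its sender one probe and changes the state of a channel twice. Thus a repeated symbol costs $1$ and a changed symbol costs $3/2$.

### 4.1 A Lower Bound for All Distributed Policies

**Theorem 2.** *Consider any $N$ and $M$ and either packet management scheme. If a distributed policy has $\varepsilon\le\eta$ and $\nu\le v$, where $0<\eta<1$ and $v>0$, then*
$$
\big(1-(\lambda+3)\sqrt\eta\big)\ln\frac1\eta\le 1+\Big(v+\frac12\Big)\ln\beta .\tag{6}
$$
*If the policy is tone-free, then also*
$$
\eta\ge e^{-2(1+\lambda)/\sqrt v}\,\frac{(1-\eta)^2}{2(v+\sqrt v)} .\tag{7}
$$
*Consequently, under (A2), every feasible distributed policy has $\varepsilon>\beta^{-b}/4$ once $b$ exceeds a constant that depends only on $\lambda$. Every feasible tone-free policy has $\varepsilon\ge(1-o(1))/(2b)$ as $b\to\infty$, uniformly in $N$ and $M$.*

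*Proof.* See Appendix B. ∎

The proof uses the fact that a device which has just delivered a packet is unlikely to have another. Other devices must therefore locate most completions to within a time of order $\varepsilon$. This takes about $\ln(1/\varepsilon)$ nats per completion, while the whole network conveys at most $\ln\beta$ nats per probe, up to a constant per completion.

### 4.2 A Handover Policy That Matches the Bound

The policy lets a device that has finished transmitting name its channel to a waiting device. It uses the following code.

**Lemma 1.** *For every $K\ge2$, there is a prefix-free set of $K$ binary words in each of which the length plus the number of runs of ones is less than $\log_\beta K+2$.*

*Proof.* Let $d(y)$ be the number of changes between adjacent symbols of the word $0y$. Give $y$ the weight $\beta^{-|y|-d(y)/2}$. By (5), the weights of the two one-symbol extensions of $y$ sum to the weight of $y$.

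Stop each branch of the binary tree at its first word of weight at most $1/K$. The leaf weights sum to one, so there are at least $K$ leaves. Each leaf has weight greater than $\beta^{-3/2}/K$, so $|y|+d(y)/2<\log_\beta K+3/2$. Finally, $y$ has at most $(d(y)+1)/2$ runs of ones. ∎

Fix $K$ and form $G=\lfloor M/(K+1)\rfloor$ groups. Each group has one control channel and $K$ data channels, labeled by the words of Lemma 1. Time is divided into frames of length $f=1/(4K)$, and each frame has $\lceil\log_\beta K\rceil+6$ equal slots. The *handover policy* has three parts.

**Demand.** Each device simulates the threshold rule on its own arrivals. It is *on* while this virtual copy is in service. If the real device is in (S), the virtual service ends with the real one. Otherwise it ends according to a private exponential clock of rate one, and only the virtual copy records a delivery.

**Ownership.** Each data channel has one *owner*, and no device owns two channels. The initial owners are chosen uniformly at random. At each frame boundary, every owner that is on and not in (S) probes its channel, seizes it, and starts service. It releases the channel at completion but remains the owner.

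After these starts, the owners not in (S) are the *offerers* of their groups. The devices that are on and own no channel are the *requesters*. These roles last for the whole frame. Each requester picks a group independently and uniformly.

**Handshake.** Each group runs the following steps on its control channel.

1. In slot 1, the offerers probe in the order of their channel labels. The first seizes the control channel and holds it to the end of slot 2. The others withdraw.
2. In the middle of slot 2, each requester probes. It withdraws if the channel is free.
3. In slot 3, the remaining requesters probe at independent uniform instants. The first seizes the channel and holds it to the end of slot 4. The others withdraw.
4. In the middle of slot 4, the remaining offerer probes. It withdraws if the channel is free.
5. The offerer sends the label of its data channel, one symbol per slot. Each run of ones is a single tone that lies strictly inside the union of its slots and covers their midpoints. The requester probes at the midpoints until it has read a whole word. It becomes the owner of that data channel at the end of the frame.

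Thus exactly one channel changes owner in each group that has both an offerer and a requester. Every tone follows a successful probe, and no data transmission is interrupted.

**Theorem 3.** *Assume (A1), and consider either packet management scheme. There are constants $K_0$ and $C_0$, depending only on $\lambda$ and $\gamma$, such that for each $K\ge K_0$ and all sufficiently large $N$, the handover policy satisfies*
$$
\nu\le\log_\beta K+84,\qquad
\max\big\{\varepsilon,\ \bar\Delta-\Delta_*,\ \bar\Delta^p-\Delta_*^p\big\}\le\frac{C_0}{K}.
$$

*Proof.* See Appendix C. ∎

Addresses are local to a group, so their cost does not grow with $M$. Requesters choose a new group in every frame, so demand is still pooled over the whole system. Both properties are used to obtain an error of order $1/K$ at a cost of $\log_\beta K+O(1)$.

## 5 The Optimal Tradeoff and Comparison with the MFE

Combining the preceding theorems gives the main result.

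**Theorem 4.** *Assume (A1) and (A2), and consider either packet management scheme. Let "gap" denote any one of $\varepsilon$, $\bar\Delta-\Delta_*$, and $\bar\Delta^p-\Delta_*^p$. There are positive constants $c$, $C$, and $b_0$, depending only on $\lambda$ and $\gamma$, such that the following hold for $b\ge b_0$.*

1. *For every $N$, every feasible distributed policy has gap at least $c\beta^{-b}$.*
2. *For all $N\ge N_0(\lambda,\gamma,b)$, a feasible handover policy has all three gaps at most $C\beta^{-b}$.*
3. *For every $N$, every feasible tone-free distributed policy has gap at least $c/b$.*

*Proof.* Parts 1 and 3 follow from Theorem 2 and (4). For part 2, apply Theorem 3 with $K=\lfloor\beta^{\,b-84}\rfloor$. The policy is symmetric and has $\nu\le b$, so it is feasible. ∎

Under (A1), the MFE of [1] falls in Case 2 of [1, Theorem 3]. Its busy fraction $\theta$ solves $C_s\theta/(1-\theta)+C_t\theta=\gamma\hat C$. Writing $\varepsilon_{\rm MFE}=1-\theta$ gives $1/\varepsilon_{\rm MFE}=b+1+(C_t/C_s)\varepsilon_{\rm MFE}$. By (A2),
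$$
\frac1{b+2}\le\varepsilon_{\rm MFE}\le\frac1{b+1}.
$$
Hence tone-free policies can reduce the idle fraction of the MFE by a factor of at most $2+o(1)$. With tones, the budget needed for an idle fraction $\varepsilon$ in a large system falls from about $1/\varepsilon$ to $\log_\beta(1/\varepsilon)+O(1)$, and it can fall no further.

The AoI of the MFE can also remain above the optimum when energy is unlimited. For example, take $\lambda=0.8$ and $\gamma=5$ under WP. As $b\to\infty$, the formulas of [1, Theorem 1] at the MFE tend to an average AoI of $4.55$ and an average peak AoI of $6.03$. The corresponding optima are $\Delta_*\approx3.28$ and $\Delta_*^p\approx5.56$.

## 6 Conclusion

For the congested system of [1] with instantaneous sensing, a common clock, and carrier tones, we have shown that the optimal distance to centralized performance in the large population limit decays as $\beta^{-b}$ in the sensing budget. The exponent does not depend on the arrival rate, the device density, the AoI metric, or the use of preemption. The handover policy uses slots of length of order $\beta^{-b}/b$, so a fixed sensing delay would limit the budgets for which it can be used. The optimal tradeoff under such a delay, and its attainability by selfish devices, remain open.

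## Appendix A: Proof of Theorem 1

Let $A_a$ be the age at delivery for a service of length $X$ that starts with a packet of age $a$. Under WOP, $A_0=X$. Under WP, $A_0$ is distributed as the minimum of $X$ and an independent exponential time of rate $\lambda$. In both cases $A_0$ is exponential with rate $\alpha$. Moreover, $A_a=A_0+a$ if the packet is not replaced, which has probability $1/\alpha$, and $A_a=A_0$ otherwise.

Under the threshold rule, the service starts form a nonlattice renewal process. By (3), their mean spacing is $1+\mathbb E(\tau-A_0)^++1/\lambda=\gamma$. Hence the probability of being in (S) at time $t$ tends to $1/\gamma$.

**Average AoI.** Put
$$
\rho=\tau+m,\qquad h(y)=my-\tfrac12\big((\tau-y)^+\big)^2,\qquad H(a)=\mathbb E\,h(A_a).
$$
Then $y-\rho+h'(y)=(y-\tau)^+$. Since $h'\ge m$,
$$
H(a)-H(0)\ge ma/\alpha\ge a/\lambda .\tag{8}
$$
Integration and (3) give $H(0)=\gamma/\alpha-\tau^2/2$, so $p=m\tau+1/\lambda-H(0)$.

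Under WP, $H(0)\le m/\alpha=1/\lambda$, and hence $p>0$. Under WOP, (3) reads $\gamma=\tau+e^{-\tau}+1/\lambda$. Then (A1) gives $\tau>1$, and $p=\tau^2/2+\tau/\lambda-e^{-\tau}>0$.

Fix a device and a horizon $T$. Let $T'$ be the end of the service in progress at $T$, or $T'=T$ if there is none. Let $J'$ count the services started by $T$, and define
$$
\Xi=\int_0^{T'}(\Delta(t)-\rho)\,dt+h(\Delta(T'))-h(0)+pJ'.
$$
Time outside (S) contributes to $\Xi$ at rate $(\Delta-\tau)^+$. A service that starts with receiver age $x$ and packet age $a$ contributes, in conditional expectation,
$$
x+1-\rho+H(a)-h(x)+p=\tfrac12\big((\tau-x)^+\big)^2+H(a)-H(0)-\frac{x-\tau}{\lambda}.
$$
By (8), this is at least $-(x-a-\tau)^+/\lambda$.

The quantity $x-a$ is the receiver's age when that packet arrived. The arrival occurred outside (S), and different services start with different arrivals. The compensation formula for Poisson arrivals therefore gives
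$$
\mathbb E\sum_{\text{starts by }T}(x-a-\tau)^+\le\lambda\,\mathbb E\int_0^T(\Delta(t)-\tau)^+\,\mathbf 1\{\text{not in (S)}\}\,dt .
$$
Thus $\mathbb E\,\Xi\ge0$. For the threshold rule, $a=0$, $x\ge\tau$, and every arrival outside (S) with $\Delta>\tau$ starts a service, so $\mathbb E\,\Xi=0$.

By memorylessness, replacing $T'$ by $T$ and $J'$ by $J(T)$ and dropping the $h$ terms changes $\mathbb E\,\Xi$ by $O(1+\mathbb E\Delta(T))$. We may assume that $\bar\Delta$ is finite, as it is for the threshold rule. Since $\Delta(T)^2/2\le\int_0^T\Delta(t)\,dt$, this change is $O(\sqrt T)$. Therefore
$$
\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt\ge\rho-p\,\frac{\mathbb EJ(T)}T-o(1),
$$
with asymptotic equality for the threshold rule. This gives the value $\Delta_*$. Averaging over the devices and using (1) gives the first bound in (4).

**Average peak AoI.** Let $A^{(j)}$ be the age just after the $j$-th delivery. Since the age grows at unit rate between deliveries,
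$$
\Delta(T)+\sum_{j\le J(T)}\Delta_j^p=T+\sum_{j\le J(T)}A^{(j)}.\tag{9}
$$
For the threshold rule this yields $\gamma+1/\alpha$.

For a general policy, put $\phi(u)=\mathbb E[A_0\mathbf 1\{X\le u\}]$. Count only the services that start by $T-u$ and last at most $u$. This gives
$$
\mathbb E\sum_{j\le J(T)}A^{(j)}\ge\phi(u)\,\mathbb EJ(T-u)\ge\phi(u)\big(\mathbb EJ(T)-u\big).
$$
Sum (9) over the devices and use (1). Letting $T\to\infty$ and then $u\to\infty$ gives $\bar\Delta^p\ge\gamma/(1-\varepsilon)+1/\alpha\ge\Delta_*^p+\gamma\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

**A window of time.** Fix a window $(t,t+\delta]$. Let $U(s)$ be the number of channels carrying no data at time $s$. Let $D=\int_t^{t+\delta}U(s)\,ds$, and let $P$ be the number of probes in the window.

Call a device *quiet* if it is in (S) at time $t$ and has no arrival in the window. Call all other devices *observers*. Let $\mathcal Q$ be the set of channels that the quiet devices hold at time $t$. For $c\in\mathcal Q$, let $X_c$ be the remaining service time, and let $R=|\{c\in\mathcal Q:X_c\le\delta\}|$. Then
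$$
\mathbb E|\mathcal Q|=e^{-\lambda\delta}\big(M-\mathbb EU(t)\big),\qquad
\mathbb ER=(1-e^{-\delta})\,\mathbb E|\mathcal Q|\le\delta M.\tag{10}
$$
A quiet device has no packet after its completion, so it starts no service in the window.

Let $\mathcal H$ be generated by the history up to $t$, the seed, all arrivals, the remaining service times of the observers, and the lengths of all later services, indexed by device and order. Given $\mathcal H$, the variables $X_c$, $c\in\mathcal Q$, are independent unit exponentials.

Let $Y$ be the chronological sequence of outcomes of the observers' probes in the window. Given $\mathcal H$, every action of an observer is determined by the preceding entries of $Y$. This includes whether another probe occurs, so the possible values of $Y$ form a prefix-free set.

**The cost of the observations.** We assign a weight to each entry of $Y$. If an observer holds the probed channel, the outcome is already determined, and its weight is one.

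Otherwise the outcome tells whether a quiet device holds that channel. Compare it with the previous outcome of this kind on the same channel. If there is none, compare it with whether a quiet device held the channel at time $t$. Give weight $\beta^{-1}$ to agreement and $\beta^{-3/2}$ to disagreement.

Let $\pi(Y)$ be the product of these weights. By (5) and the prefix property, $\sum_y\pi(y)\le1$ given $\mathcal H$.

Suppose that the quiet devices make $L$ seizures in the window. Each needs a probe, so $|Y|+L\le P$. They make at most $L+R$ releases, because a channel held at time $t$ can be released only after its completion. Each disagreement requires its own seizure or release by a quiet device, so there are at most $2L+R$ disagreements. Hence
$$
\pi(Y)\ge\beta^{-|Y|-L-R/2}\ge\beta^{-P-R/2}.\tag{11}
$$

**The information needed to refill channels.** Let $\mathcal S\subseteq\mathcal Q$ be the set of channels that some observer seizes in the window. For $c\in\mathcal S$, let $t+Z_c$ be the first such time. Given $\mathcal H$, both $\mathcal S$ and the $Z_c$ are functions of $Y$.

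For $c\in\mathcal S$, we have $X_c\le Z_c$, and $c$ carries no data between $t+X_c$ and $t+Z_c$. A channel of $\mathcal Q\setminus\mathcal S$ with $X_c\le\delta$ carries no data at time $t+\delta$. Therefore
$$
\sum_{c\in\mathcal S}(Z_c-X_c)\le D,\qquad |\mathcal S|\ge R-U(t+\delta).\tag{12}
$$
The density of $X_c$ is at most one. So for each fixed possible sequence $y$,
$$
\mathbb E\Big[\prod_{c\in\mathcal S(y)}\eta^{-1}e^{-(Z_c(y)-X_c)/\eta}\,\mathbf 1\{X_c\le Z_c(y)\}\ \Big|\ \mathcal H\Big]\le1 .
$$
Multiply by $\pi(y)$, sum over $y$, and keep only the term $y=Y$ inside the expectation. With (11) and (12), this gives
$$
\mathbb E\big[\beta^{-P-R/2}\,\eta^{-|\mathcal S|}\,e^{-D/\eta}\big]\le1 .
$$
Jensen's inequality and (12) now yield
$$
\big(\mathbb ER-\mathbb EU(t+\delta)\big)\ln\frac1\eta\le\frac{\mathbb ED}\eta+\Big(\mathbb EP+\frac{\mathbb ER}2\Big)\ln\beta .
$$
Average over $t\in[0,T]$ and let $T\to\infty$. The upper limits of the averages of $\mathbb EU$, $\mathbb ED$, and $\mathbb EP$ are at most $\eta M$, $\eta\delta M$, and $v\delta M$, respectively. Using (10) and dividing by $\delta M$, we obtain
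$$
\Big(\frac{1-e^{-\delta}}\delta\,e^{-\lambda\delta}(1-\eta)-\frac\eta\delta\Big)\ln\frac1\eta\le1+\Big(v+\frac12\Big)\ln\beta .
$$
The first factor is at least $1-\delta/2-\lambda\delta-\eta-\eta/\delta$. Taking $\delta=\sqrt\eta$ proves (6).

**Tone-free policies.** This part adapts the inspection bound of [7]. A quiet device now makes no seizure in the window. Fix $c\in\mathcal Q$, and condition on $\mathcal H$ and on all $X_{c'}$ with $c'\ne c$. Until an observer probes $c$ after its completion, the observers act as they would if $X_c>\delta$.

Let $n_c$ be the number of their probes of $c$ in that case. These probes cut the window into $n_c+1$ intervals. If the completion falls in one of them, then $c$ stays idle until that interval ends. The density of $X_c$ on $[0,\delta]$ is at least $e^{-\delta}$. By the Cauchy–Schwarz inequality, the conditional expected idle time of $c$ is at least $e^{-\delta}\delta^2/(2(n_c+1))$. The conditional expected number of probes of $c$ is at least $e^{-\delta}n_c$.

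For every $u>0$, we have $1/(n_c+1)\ge2/u-(n_c+1)/u^2$. Summing over $c$ gives
$$
e^{\delta}\,\mathbb ED\ge\frac{\delta^2}2\Big(\frac{2\,\mathbb E|\mathcal Q|}u-\frac{e^\delta\,\mathbb EP+M}{u^2}\Big).
$$
Average over $t$ as before, and choose $u=e^{\lambda\delta}(e^\delta v\delta+1)/(1-\eta)$. Then
$$
\eta\ge e^{-2(1+\lambda)\delta}\,\frac{(1-\eta)^2}{2(v+1/\delta)}.
$$
Taking $\delta=v^{-1/2}$ proves (7).

**Feasible policies.** If $\varepsilon\le\eta$, then (2) allows $v=b(1+\eta)$. For $\eta=\beta^{-b}/4$, inequality (6) becomes $\ln4\le1+\frac12\ln\beta+o(1)$ as $b\to\infty$. This fails for large $b$, since $\ln4>1.38$ and $1+\frac12\ln\beta<1.29$. Likewise, for any fixed $\xi\in(0,1)$, the choice $\eta=\xi/(2b)$ violates (7) for large $b$. ∎

## Appendix C: Proof of Theorem 3

Fix $K\ge\max\{64,2\lambda\}$. Throughout, $o(1)$ refers to $N\to\infty$ with $K$ fixed.

By memorylessness, we may construct the system by giving each device an independent unit-rate Poisson process of *ticks*. A tick ends any virtual or real service in progress. The virtual copies then depend only on their own arrivals and ticks. They are therefore independent copies of the threshold rule.

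**Step 1: The backlog is of order $G$.** Let $O_i(k)$ be the number of offerers of group $i$ in frame $k$. Let $Q_k$ be the number of requesters, and let $F_k$ be the number of groups with an offerer. Define
$$
\Gamma_k=\Big\{\sum_iO_i(k)\le4G,\quad Q_k\le6G,\quad F_k\ge G/7\Big\}.
$$
We prove that
$$
\limsup_{k\to\infty}\Pr[\Gamma_k^c]=o(1).\tag{13}
$$

Let $N_k^{\rm on}$ be the number of devices that are on at the start of frame $k$. Each of them is in (S) or is a requester, so
$$
Q_k=N_k^{\rm on}-GK+\sum_iO_i(k).
$$
Let $\mathcal E_k=\{|N_k^{\rm on}-M|\le G/10\}$. The devices are on independently, each with probability tending to $1/\gamma$. Chebyshev's inequality gives $\limsup_k\Pr[\mathcal E_k^c]=o(1)$. Since $G\le M-GK\le G+K$, on $\mathcal E_k$ we have
$$
0.9\,G\le Q_k\le1.1\,G+K+\sum_iO_i(k).\tag{14}
$$

Condition on the history at the start of frame $k$, before groups are picked. Let $B_i$ count the completions in group $i$ during the frame. Let every requester draw its slot-3 instant in advance. Set $V_i=1$ if some requester picks group $i$ and the one with the earliest instant has no tick in the frame, and set $V_i=0$ otherwise.

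If $V_i=1$ and $O_i(k)\ge1$, that requester starts service at the next boundary. Thus
$$
O_i(k+1)\le\tilde O_i:=(O_i(k)-V_i)^++B_i\le K.
$$
The variables $B_i$ and $V_i$ are conditionally independent, and $\mathbb E\,2^{B_i}\le(1+f)^K\le e^{1/4}$. On $\mathcal E_k$, we have $\Pr[V_i=1]\ge(1-e^{-0.9})e^{-f}\ge1/2$. Treating $O_i(k)=0$ and $O_i(k)\ge1$ separately, we obtain the conditional bound
$$
\mathbb E\,2^{\tilde O_i}\le0.97\cdot2^{O_i(k)}+\tfrac13\qquad\text{on }\mathcal E_k.
$$

Put $\Phi_k=G^{-1}\sum_i2^{O_i(k)}$. The average $G^{-1}\sum_i2^{\tilde O_i}$ is a function of the independent choices and ticks of the $N$ devices in this frame. Changing those of one device changes at most two terms. A function of independent variables with bounded differences $c_j$ has variance at most $\frac14\sum_jc_j^2$ [18, Corollary 3.2]. The conditional variance of this average is therefore at most $4^KN/G^2$. Since $0.97\cdot12+1/3<12$,
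$$
\mathbb E(\Phi_{k+1}-12)^+\le0.97\,\mathbb E(\Phi_k-12)^++2^K\Big(\frac{\sqrt N}G+\Pr[\mathcal E_k^c]\Big).
$$
It follows that $\limsup_k\Pr[\Phi_k>16]=o(1)$. By convexity, $\Phi_k\le16$ implies $\sum_iO_i(k)\le4G$. On $\mathcal E_k$, (14) then gives $Q_k\le6G$ for large $N$.

It remains to bound $F_{k+1}$. There are two cases for group $i$.

- If $O_i(k)\ge2$, its second offerer keeps its channel. That device is an offerer again if it has no arrival in the frame.
- If $O_i(k)\le1$, at least $K-1$ owners are in (S). The group has an offerer in the next frame if one of them completes and the first to do so has no arrival in the frame.

In both cases the stated event has probability at least $(1-e^{-(K-1)f})e^{-\lambda f}\ge1/6$. The events involve disjoint sets of devices, so they are conditionally independent. Given any history at the start of frame $k$, Chebyshev's inequality yields
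$$
\Pr[F_{k+1}<G/7]=O(1/G).\tag{15}
$$
This proves (13). The bound (15) also holds if we condition on the future arrivals and ticks of one device, since we may omit its group.

**Step 2: The age has a bounded second moment.** By symmetry among the requesters, each of them obtains a channel in frame $k$ with conditional probability
$$
\frac{F_k\big(1-(1-1/G)^{Q_k}\big)}{Q_k}\ge\frac{F_k}G\cdot\frac{1-e^{-Q_k/G}}{Q_k/G}.\tag{16}
$$
This event is conditionally independent of future arrivals and ticks. On $\Gamma_k$, the bound in (16) exceeds $1/50$. If only $F_k\ge G/7$ is known, it still exceeds a positive constant independent of $N$, because $Q_k/G\le N/G\le2\gamma(K+1)$.

Tag one device. Starting at any boundary, consider the following pattern of its arrivals and ticks:

1. one frame with a tick and no arrival;
2. $\lceil\tau/f\rceil$ frames with no arrival;
3. one frame with an arrival and no tick;
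4. one frame with no tick;
5. one frame with a tick.

The pattern has a positive probability that does not depend on $N$ or on the past. The arrival in part 3 turns the device on. In part 4 the device either is in service or is a requester. In the latter case, (15) and (16) show that it obtains a channel with probability bounded away from zero for large $N$. It then delivers, in part 5, a packet that arrived during the pattern.

Applying this to consecutive blocks of frames shows that $\Delta(t)$ has a geometric tail, uniformly in $t$ and in large $N$. In particular, $\mathbb E\Delta(t)^2$ is uniformly bounded. Put $\Lambda_k=1+\Delta(kf)$. By (13) and the Cauchy–Schwarz inequality,
$$
\limsup_k\mathbb E[\Lambda_k\mathbf 1_{\Gamma_k^c}]=o(1).\tag{17}
$$

**Step 3: Waiting is rare, even when weighted by age.** Let $u_k=\mathbb E[\Lambda_k\mathbf 1\{\text{requester in frame }k\}]$. A requester in frame $k+1$ either had an arrival in frame $k$ or was an unsuccessful requester in frame $k$. Also $\Lambda_{k+1}\le(1+f)\Lambda_k$. Hence
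$$
u_{k+1}\le(1+f)\big(0.98\,u_k+\mathbb E[\Lambda_k\mathbf 1_{\Gamma_k^c}]+\lambda f\,\mathbb E\Lambda_k\big).
$$
We have $0.98(1+f)\le0.99$. Since $\Delta(kf)\le\Delta(t)+f$ throughout the preceding frame, the upper long-run average of $\mathbb E\Lambda_k$ is at most $2+\bar\Delta$. By (17), that of $u_k$ is at most $101\lambda f(2+\bar\Delta)+o(1)$.

Let $\chi(t)$ indicate that the tagged device is on but not in (S). For $t$ in frame $k$, this requires that it be a requester or have an arrival in that frame. Thus $\mathbb E[(1+\Delta(t))\chi(t)]\le(1+f)(u_k+\lambda f\,\mathbb E\Lambda_k)$, and
$$
\omega:=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[(1+\Delta(t))\chi(t)]\,dt\le\frac{26\lambda(2+\bar\Delta)}K+o(1).\tag{18}
$$

**Step 4: The AoI and the idle fraction.** Let $\Delta^\circ$ be the age of the virtual copy. Every real delivery coincides with a virtual delivery and carries a packet that is at least as fresh. The difference $\Delta-\Delta^\circ$ starts at zero and is constant between virtual deliveries. It is nonpositive after a real delivery, and it is at most $\Delta(t)$ after a purely virtual delivery at time $t$.

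Purely virtual deliveries have intensity $\chi(t)$. After any virtual delivery, the conditional mean time to the next one is at most $\tau+m$. By Theorem 1,
$$
\bar\Delta\le\Delta_*+(\tau+m)\,\omega .\tag{19}
$$
Take $K\ge52\lambda(\tau+m)$. Since $\bar\Delta$ is finite, (18) and (19) give $2+\bar\Delta\le2(2+\Delta_*)+o(1)$. Consequently
$$
\omega\le\frac{52\lambda(2+\Delta_*)}K+o(1).\tag{20}
$$
The device is in (S) for a long-run fraction at least $1/\gamma-\omega$ of the time, so $\varepsilon\le\gamma\omega$. Its ages at delivery sum to no more than those of the virtual copy. For $K$ and $N$ large enough that $\gamma\omega\le1/2$, (9) gives
$$
\bar\Delta^p\le\frac{1+1/(\gamma\alpha)}{1/\gamma-\omega}=\frac{\Delta_*^p}{1-\gamma\omega}\le\Delta_*^p(1+2\gamma\omega).
$$
With (19) and (20), this proves the three bounds of order $1/K$.

**Step 5: The probing rate.** In slots 1–4, each offerer and each requester probes at most twice. By (13), this costs at most $20G+o(N)$ probes per frame on average. There are $4K$ frames per unit time and $KG\le M$, so these slots contribute at most $80+o(1)$ to $\nu$.

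Charge each handover to the on-period of its requester that was in progress at the start of the frame. If this period lasts to the next boundary, the device enters (S) and stays there until the period ends. Each on-period is therefore charged at most one handover, and it contains at most one service start.

On-periods begin at total long-run rate $N/\gamma=M$. By Lemma 1, sending and reading a label costs fewer than $\log_\beta K+2$ probes, and a service start costs one more. Hence $\nu\le\log_\beta K+83+o(1)$. ∎
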